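# False Heading Information in $SE_2(3)$ based Extended Kalman Filtering for a Parked Vehicle at Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The right $SE_2(3)$ based extended Kalman filter (EKF) has no specific force in its transition matrix. This paper asks whether that keeps sensor noise from being mistaken for a manoeuvre that reveals the heading. We study a parked vehicle with GNSS position fixes, zero lever arm, constant gravitation, and correctly modeled Gaussian noise that is isotropic for the IMU and horizontally isotropic for GNSS. The noise amplitudes, the Earth rate and the initial heading variance tend to zero in proportion. We allow every smooth error definition, with or without covariance reset, under which a pure heading correction maps a pure heading error to a pure heading error. For this class we derive limit equations for the reported and the actual heading variance. They contain two constants that do not vanish with the noise: the false information per fix and the noise injected into the heading. Every filter in the class has more than half the false information of the left-invariant filter, and we find the exact minimum. The left-invariant filter minimizes the injected noise. Without biases and at high GNSS rate, the false information increases strictly from the left filter to the traditional EKF, the state transformation EKF and the right filter. The right filter then has between $2$ and $11/3$ times as much as the left.

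**Key Words**

$SE_2(3)$ matrix Lie group, inertial-integrated navigation, specific force, heading observability, filter consistency, stochastic averaging

## 1. Introduction

The traditional inertial error model has the measured specific force in its transition matrix. Through this term, a horizontal acceleration makes the heading observable from GNSS positions. Scherzinger and Reid removed the term by redefining the velocity error [1], and Wang et al. built the state transformation EKF (ST-EKF) on this idea [2]. Luo et al. [3] also redefined the position error, using the group $SE_2(3)$ of the invariant EKF [4]. Their right filters are free of the specific force. Their left filters keep it, but match the form of the GNSS measurement.

A parked vehicle is a natural test of these designs. Its measured horizontal specific force consists of sensor error alone, and a filter that reads it as a manoeuvre will believe that it is learning the heading. How much false heading information does each filter gain, and can any error definition make it zero?

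Spurious information in the EKF is a known phenomenon. Huang et al. traced it to Jacobians evaluated at changing estimates [5], and Brossard et al. removed it with invariant errors when the unobservable direction is a symmetry of the whole model [6]. Heading rotation is not a symmetry of the GNSS measurement, so that result does not apply here. Han et al. showed that error-state filters differ by a covariance transformation after the update [7]. Ge et al. proved that the left and right filters coincide when a reset step is added, and compared the variants by simulation [8]. Ouyang et al. noted that IMU noise remains in the left transition matrix [9]. We know of no earlier formula for the size of the effect, and of no lower bound valid across error definitions.

The contributions are listed below. They hold for the small-noise model of Section 2 and the admissible filters of Section 3.

1. We prove that the scaled reported heading variance $P$ and actual heading variance $V$ obey, in the limit,
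$$\dot P=q-(a+\nu)P^2,\qquad \dot V=q-2aPV+(a+\sigma^2)P^2 .\tag{1}$$
Here $q$ is the gyroscope noise, $a$ is the true information supplied by the Earth rate, $\nu$ is the false information, and $\sigma^2$ is the injected noise.
2. We minimize $\nu$ and $\sigma^2$ over all admissible filters. Both minima are positive, so every such filter is overconfident.
3. We show that the left-invariant filter minimizes $\sigma^2$ and is within a factor two of the minimum of $\nu$. With Gauss–Markov biases this holds for the left filter on $SE_4(3)$, the group suggested at the end of [3].
4. Without biases and at high GNSS rate we give closed forms. As gyroscope noise becomes dominant, the values of $\nu$ for the left filter, the traditional EKF, the ST-EKF and the right filter approach the ratios $3:4:6:11$.

The methods have classical sources. The splitting of the covariance follows Friedland [10], averaging of the EKF goes back to Ljung [11], and the Poisson equation argument is standard in stochastic approximation [12].

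Section 2 gives the preliminaries and Section 3 the filter framework. Section 4 derives (1), Section 5 the bounds, and Section 6 the closed forms. Section 7 concludes.

## 2. Preliminaries

### 2.1. The Matrix Lie Groups $SE_2(3)$ and $SE_4(3)$

An element of $SE_m(3)$ consists of a rotation and $m$ vectors, with product $(C,c_j)(C',c_j')=(CC',c_j+Cc_j')$. Lie algebra elements are written $\xi=(\phi,\xi_1,\dots,\xi_m)$. Let $e_3$ be the vertical direction, and put
$$e=(e_3,0,\dots,0),\qquad Z_\psi=\exp(\psi e),\qquad J=(e_3\times).$$
The map $\mathrm{Ad}_{Z_\psi}$ rotates every block about the vertical, and $\mathrm{ad}_e$ acts as $J$ on every block. We write $Z_\psi$ and $J$ for these actions too.

### 2.2. Navigation Equations for a Parked Vehicle

We use the Earth-fixed mechanization with auxiliary velocity [3, 13]. As in the filter matrices of [3], the gravitational vector is held constant. After moving the origin to the parked position and subtracting the auxiliary velocity of that point, the equations are
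$$\dot C=C(\omega\times)-(\omega_{ie}\times)C,\qquad \dot v=Cf-\omega_{ie}\times v+g,\qquad \dot r=v-\omega_{ie}\times r.\tag{2}$$
Here $g$ is the plumb-bob gravity, parallel to $e_3$. We choose the body axes so that the true motion is $C=I$, $v=r=0$. The filter is not told that the vehicle is parked.

### 2.3. Sensor Error Modeling

Let $\epsilon$ be a small parameter. A fix $y_k=r_k+\epsilon n_k$ arrives every $\Delta$ seconds, where $n_k\sim N(0,R)$ and $R=\mathrm{diag}(R_h,R_h,R_v)>0$. Each period contains a fixed number of IMU samples, which are held constant and carry white noise of order $\epsilon$.

In the *bias-free model* the state is $\mathcal X=(C,v,r)\in SE_2(3)$. In the *biased model* the readings also contain stationary biases $b_g,b_a$. These are constant during a period. At its end they are multiplied by $\lambda_g,\lambda_a\in[0,1)$ and receive a noise of order $\epsilon$. The state is then $\mathcal X=(C,v,r,Cb_g,Cb_a)\in SE_4(3)$.

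All noises are independent and Gaussian, with covariances known to the filter. Each IMU noise has covariance equal to a positive multiple of $\epsilon^2I_3$. The Earth rate is $\omega_{ie}=\epsilon\Omega$, where $\Omega$ may be zero. It is thus on the scale of the gyroscope noise, as it is for MEMS sensors.

One period is described by a smooth map,
$$\mathcal X_k=\varphi(\mathcal X_{k-1},u_k;\epsilon\Omega),\qquad \tilde u_k=u_k+\epsilon\eta_k,\qquad \eta_k\sim N(0,I).$$
The normalized input $u_k$ collects the IMU signals without white noise and the bias noises. The known input $\tilde u_k$ collects the readings, with zeros in place of the bias noises. Rotating (2) about the vertical gives the exact symmetry
$$\varphi(Z_\psi\mathcal X,u;Z_\psi\omega_{ie})=Z_\psi\,\varphi(\mathcal X,u;\omega_{ie}).\tag{3}$$

### 2.4. The Linear Error Model

Let $\Phi_0,B,B_\Omega$ be the derivatives of $\varphi$ in its three arguments at $\mathcal X=I$, $(\omega,f)=(0,-g)$, $\omega_{ie}=0$. They are obtained by integrating
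$$\dot\phi=-\delta b_g-\delta\omega_{ie}+\text{noise},\qquad \delta\dot v=g\times\phi-\delta b_a+\text{noise},\qquad \delta\dot r=\delta v$$
and then updating the biases. This model commutes with rotations about the vertical. It splits into four independent channels: two identical horizontal ones, a vertical one, and the heading channel $(\phi_3,\delta b_{g3})$.

The quantities
$$\phi^*=\phi-\frac{\Delta\,\delta b_g}{1-\lambda_g},\qquad v_3^*=\delta v_3-\frac{\Delta\,\delta b_{a3}}{1-\lambda_a}$$
are conserved by $\Phi_0$; the bias terms are omitted in the bias-free model. In one period the noise adds a covariance $qI_3$ to $\phi^*$, with $q>0$.

Write $\xi=\psi e+x$, where $\psi=\phi_3^*$ and $x\in\mathcal N=\{\phi_3^*=0\}$. In these coordinates
$$\Phi_0=\begin{bmatrix}1&0\\0&A\end{bmatrix},\qquad BB^T=\begin{bmatrix}q&c^T\\c&Q\end{bmatrix}.$$
Let $H:\mathcal N\to\mathbb R^3$ select the position. The vector $c$ belongs to the heading channel, so $HA^jc=0$ for all $j\ge0$.

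The only eigenvalue of $A$ outside the open unit disc is $1$. Its eigenvectors are the pure position errors, so $(A,H)$ is detectable. Its left eigenspace is spanned by the rows of the map $Sx=(\phi_1^*,\phi_2^*,v_3^*)$, and $SQS^T=\mathrm{diag}(q,q,q')>0$. Hence $(A,Q^{1/2})$ is stabilizable. Under these two conditions [14], the Riccati equation
$$U=AU^+A^T+Q,\quad U^+=U-K\Sigma K^T,\quad \Sigma=HUH^T+R,\quad K=UH^T\Sigma^{-1}$$
has a unique solution for which $A_c=A(I-KH)$ has spectral radius less than one. By symmetry $\Sigma=\mathrm{diag}(\Sigma_h,\Sigma_h,\Sigma_v)$, and $J$ commutes with $A$, $H$, $K$ and $\Sigma$.

The Earth rate enters through
$$d=-B_\Omega J\Omega\in\mathcal N,\qquad \bar h=H(I-A_c)^{-1}d,\qquad a=\bar h^T\Sigma^{-1}\bar h .$$
Since $SA=S$, the Riccati equation gives $(SK)\Sigma(SK)^T=SQS^T$. In particular, $K$ has rank three. Also $S(I-A_c)=SKH$, so $SK\bar h=Sd=\Delta J\Omega$. Therefore
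$$a=\Delta^2|e_3\times\Omega|^2/q,\tag{4}$$
which is the usual gyrocompassing information per period.

## 3. EKF Framework for a General Error Definition

### 3.1. Filter Equations

We write every filter in the right-invariant coordinates $\mathcal X=\exp(\xi)\tilde{\mathcal X}$, where $\tilde{\mathcal X}$ is the estimate. Any other smooth error $\xi'$ satisfies $\xi=E(\tilde{\mathcal X})\xi'$ to first order, and its covariance is converted with $E$. By the chain rule, the prediction and the update then do not depend on the error definition [7]:
$$\tilde{\mathcal X}_k^-=\varphi(\tilde{\mathcal X}_{k-1},\tilde u_k;\epsilon\Omega),\qquad \Pi_k^-=\Phi_k\Pi_{k-1}\Phi_k^T+\epsilon^2G_kG_k^T,\tag{5}$$
$$K_k=\Pi_k^-H_k^T(H_k\Pi_k^-H_k^T+\epsilon^2R)^{-1},\quad \delta_k=K_k(y_k-\tilde r_k^-),\quad \Pi_k^+=(I-K_kH_k)\Pi_k^- .\tag{6}$$
Here $\Phi_k,G_k$ are the exact Jacobians of $\varphi$ at the estimate and the readings, and $H_k\xi=\xi_r-\tilde r_k^-\times\phi$.

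The error definition acts only in the feedback step,
$$\tilde{\mathcal X}_k=\exp\big(\delta_k+O(|\delta_k|^2)\big)\tilde{\mathcal X}_k^-,\qquad \Pi_k=\Theta\,\Pi_k^+\Theta^T,\qquad \Theta=\Theta(\tilde{\mathcal X}_k^-,\delta_k).\tag{7}$$
Without reset, $\Theta=E(\tilde{\mathcal X}_k)E(\tilde{\mathcal X}_k^-)^{-1}$. A reset contributes a further factor.

We call a filter (5)–(7) **admissible** if its feedback maps are smooth near $(I,0)$ and independent of $\epsilon$, if $\Theta(\cdot,0)=I$, and if
$$\Theta(Z_\psi,\psi'e)\,e\in\mathbb Re\quad\text{for all small }\psi,\psi'.\tag{8}$$
Condition (8) says that a pure heading correction of a level, parked estimate maps a pure heading error to a pure heading error. Writing $\delta=\delta^\psi e+\delta^x$, we obtain from it
$$\Theta(Z_\psi,\delta)e=e+\gamma_\psi(\delta)e+\Lambda_\psi\delta^x+O(|\delta|^2),\tag{9}$$
with a linear form $\gamma_\psi$ and a linear map $\Lambda_\psi$ of $\mathcal N$. Put
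$$L_\psi=(\Lambda_\psi+J)K,\qquad L=L_0 .$$
The limit will depend on the error definition only through $L$.

### 3.2. Commonly Used Error Definitions

The right-invariant error has $\Theta=I$, so $\Lambda_0=0$. The left-invariant error has $\Theta=\mathrm{Ad}_{\exp\delta}$, so $\Lambda_0x=\mathrm{ad}_xe=-Jx$. The reset of [8] has $\Theta=\sum_{j\ge0}\mathrm{ad}_\delta^j/(j+1)!$, so $\Lambda_0=-J/2$.

A straight velocity difference has $\xi_v=\delta v+\tilde v\times\phi$, which gives $\Lambda_0=-J$ on the velocity block. The same holds for position. A straight bias difference has $\xi_b=\tilde C\delta b$, which gives $\Lambda_0=0$ on the bias blocks.

All these filters satisfy (8). Table 1 lists the results. In it, $I_\phi,I_v,I_b$ are the projections on the attitude, velocity and bias blocks, and $I_b=0$ in the bias-free model.

**Table 1.** The matrix $L$.

| Filter | $L$ |
|---|---|
| Left filter: left-invariant error on $SE_2(3)$, or on $SE_4(3)$ with biases | $0$ |
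| Left $SE_2(3)$ error with straight bias differences | $JI_bK$ |
| Traditional EKF: navigation-frame attitude error, straight differences | $J(I_\phi+I_b)K$ |
| ST-EKF: right-invariant attitude and velocity errors | $J(I_\phi+I_v+I_b)K$ |
| Right filter: right $SE_2(3)$ error, straight or right-invariant bias errors | $JK$ |
| Invariant filter on the whole state group, with reset | $JK/2$ |

**Remark 1.** Inverting the group error changes only its sign to first order. The four error definitions of [3] therefore give just two values of $L$.

## 4. Heading Error Dynamics at Small Noise

We write the actual error and the covariance as
$$\tilde{\mathcal X}_k\mathcal X_k^{-1}=\exp(\epsilon x_k)Z_{\psi_k},\quad x_k\in\mathcal N,\qquad \Pi_k=\begin{bmatrix}\epsilon p_k&\epsilon^2p_ks_k^T\\ \epsilon^2p_ks_k&\epsilon^2U_k\end{bmatrix}.\tag{10}$$
Thus $\psi_k$ is the heading error and $\epsilon p_k$ is its reported variance. The filter starts levelled and consistent: $p_0=P_0>0$, $s_0=0$, $U_0=U^+$, and $(\psi_0,\epsilon x_0)\sim N(0,\Pi_0)$ independently of the later noises.

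### 4.1. The Stationary Reference Model

Let $(w_k^\psi,w_k)\sim N(0,BB^T)$ and $n_k\sim N(0,R)$ be independent white sequences indexed by $\mathbb Z$. For $j\ge1$ put
$$T_j=HA_c^{j-1}AK,\qquad M_j=HA_c^{j-1}AL,$$
and define
$$\beta_k=\sum_{j\ge0}HA_c^jw_{k-j},\qquad z_k^0=n_k-\sum_{j\ge1}T_jn_{k-j}-\beta_k,\tag{11}$$
$$h_k^0=\bar h+J\beta_k+\sum_{j\ge1}M_jz^0_{k-j},\qquad \chi_k=h_k^{0T}\Sigma^{-1}z_k^0 .\tag{12}$$

The sequence $z^0$ is the innovation of the stationary Kalman filter of Section 2.4, so it is white with covariance $\Sigma$. Its part due to the IMU is $-\beta$. We shall see that $h^0$ is the sensitivity of the innovation to the heading, as the EKF computes it.

None of these sequences involves the heading channel, so they are independent of $w^\psi$. Moreover $\mathbb E\chi_k=-\mathbb E[(J\beta_k)^T\Sigma^{-1}\beta_k]=0$, because $J^T\Sigma^{-1}$ is skew-symmetric.

We define the **false information** $\nu$ and the **injected noise** $\sigma^2$ by
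$$a+\nu=\mathbb E[h_k^{0T}\Sigma^{-1}h_k^0],\qquad a+\sigma^2=\lim_{n\to\infty}\frac1n\mathrm{Var}\sum_{k=1}^n\chi_k .\tag{13}$$
The limit is computed in Section 5. Let $P,V$ solve (1) with $P(0)=V(0)=P_0$.

### 4.2. One Step of the Filter

Fix $t_*>0$, and put $k_*=\lfloor t_*/\epsilon\rfloor$ and $\ell=\log(1/\epsilon)$. Let $\tau$ be the first index at which the representation (10) or one of the following bounds fails:
$$|\psi_k|\le\sqrt\epsilon\,\ell,\quad |x_k|+|s_k|\le\ell^2,\quad |U_k-U^+|\le\sqrt\epsilon,\quad |p_k-P(\epsilon k)|\le\tfrac12\min_{[0,t_*]}P.\tag{14}$$

We couple the reference model to the filter. Set $(w_k^\psi,w_k)=Z_{\psi_{k-1}}B\eta_k$ for $1\le k\le\tau$ and $(w_k^\psi,w_k)=B\eta_k$ for $k>\tau$, and use independent copies for $k\le0$. The rotation is determined by the past and preserves $BB^T$, so this sequence has the law required in Section 4.1.

The stationary sequences used in this section are functions of the state $Y_k$ of one stable, finite-dimensional Gaussian linear recursion. By Gaussian tail bounds, with probability tending to one, the quantities $|\eta_k|$, $|n_k|$, $|Y_k|$, $|x_0|$, $|\psi_0|/\sqrt\epsilon$ and the true biases divided by $\epsilon$ are at most $\ell$ for $0\le k\le k_*$. The symbol $\tilde O(\epsilon^j)$ denotes a bound $C\epsilon^j\ell^C$, with a constant $C$, that holds on this event uniformly for $k\le\min(\tau,k_*)$.

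**Prediction.** Put $Z=Z_{\psi_{k-1}}$. By (3),
$$Z^{-1}\tilde{\mathcal X}_k^-=\varphi\big(\exp(\epsilon Z^{-1}x_{k-1})\mathcal X_{k-1},\;u_k+\epsilon\eta_k;\;\epsilon Z^{-1}\Omega\big).$$
All three arguments are within $\tilde O(\epsilon)$ of the linearization point. Expanding to first order and conjugating by $Z$ gives
$$\tilde{\mathcal X}_k^-\mathcal X_k^{-1}=\exp\Big(\epsilon\big[Ax_{k-1}+ZB\eta_k+B_\Omega(I-Z)\Omega\big]+\tilde O(\epsilon^2)\Big)Z .$$
Since $\psi_{k-1}^2=\tilde O(\epsilon)$, it follows that
$$\psi_k^-=\psi_{k-1}+\epsilon w_k^\psi+\tilde O(\epsilon^2),\qquad x_k^-=Ax_{k-1}+\psi_{k-1}d+w_k+\tilde O(\epsilon).\tag{15}$$

The same conjugation shows that $\Phi_k$, $G_kG_k^T$ and the Earth-rate derivative at the estimate equal $\Phi_0$, $BB^T$ and $B_\Omega$ up to $\tilde O(\epsilon)$. Differentiating (3) in $\psi$ gives the sharper relation
$$\Phi_ke=e+\epsilon d+\tilde O(\epsilon^2).$$
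Substituting into (5), we get
$$\begin{aligned}
p_k^-&=p_{k-1}+\epsilon q+\tilde O(\epsilon^2),\\
s_k^-&=As_{k-1}+d+c/p_{k-1}+\tilde O(\epsilon),\\
U_k^-&=AU_{k-1}A^T+Q+\tilde O(\epsilon).
\end{aligned}\tag{16}$$

**Update.** We have $\tilde r_k^-=\epsilon Hx_k^-+\tilde O(\epsilon^2)$. Hence $H_ke=\epsilon JHx_k^-+\tilde O(\epsilon^2)$, and $H_k=H+\tilde O(\epsilon)$ on $\mathcal N$. Put
$$z_k=n_k-Hx_k^-,\qquad h_k=H(s_k^-+Jx_k^-).$$
Then
$$\Pi_k^-H_k^T=\epsilon^2\begin{bmatrix}p_{k-1}h_k^T\\U_k^-H^T\end{bmatrix}+\tilde O(\epsilon^3),\qquad H_k\Pi_k^-H_k^T=\epsilon^2HU_k^-H^T+\tilde O(\epsilon^3).\tag{17}$$

**Feedback.** By (17), $\delta_k=\tilde O(\epsilon)$, so $\Theta=I+\tilde O(\epsilon)$. Since $\Pi_k^+=\epsilon p_{k-1}ee^T+\tilde O(\epsilon^2)$, equation (7) gives
$$\Pi_k=\Pi_k^++\epsilon p_{k-1}\big[(\Theta e-e)e^T+e(\Theta e-e)^T\big]+\tilde O(\epsilon^3).\tag{18}$$

The bracket has no lower right block. Therefore $U_k$ follows the Riccati recursion of Section 2.4 up to $\tilde O(\epsilon)$. The derivative of that recursion at $U^+$ has spectral radius less than one, so it is a local contraction in a suitable norm. Hence $U_k=U^++\tilde O(\epsilon)$.

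Now (9), (17) and (18) give
$$\begin{aligned}
\delta_k&=\epsilon\,(p_{k-1}h_k^T\Sigma^{-1}z_k)\,e+\epsilon Kz_k+\tilde O(\epsilon^2),\\
x_k&=x_k^-+Kz_k+\tilde O(\epsilon),\\
s_k&=s_k^--Kh_k+\Lambda_{\psi_{k-1}}Kz_k+\tilde O(\epsilon),\\
\psi_k&=\psi_{k-1}+\epsilon\,(w_k^\psi+p_{k-1}h_k^T\Sigma^{-1}z_k)+\tilde O(\epsilon^2),\\
p_k&=p_{k-1}+\epsilon\,(q-p_{k-1}^2h_k^T\Sigma^{-1}h_k)+2p_{k-1}\gamma_0(\delta_k)+\tilde O(\epsilon^{3/2}).
\end{aligned}\tag{19}$$
The stability of $A_c$ gives first $x_k=O(\ell)$ and then $s_k=O(\ell)$. For small $\epsilon$, the second and third bounds in (14) therefore cannot be the ones that fail.

### 4.3. The Proof of the Limit Equations

Put $m_k=s_k^-+Jx_k^-$, so that $h_k=Hm_k$. From (15), (16) and (19),
$$\begin{aligned}
x_{k+1}^-&=A_cx_k^-+AKn_k+w_{k+1}+\psi_kd+\tilde O(\epsilon),\\
m_{k+1}&=A_cm_k+AL_{\psi_{k-1}}z_k+Jw_{k+1}+d+\psi_kJd+c/p_k+\tilde O(\epsilon).
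\end{aligned}$$
The term $c/p_k$ does not reach $h$, because $HA_c^jc=0$. The increments of $\psi_k$ are $\tilde O(\epsilon)$, so $\psi$ can be frozen in the exponentially weighted sums that solve these recursions. For some $\vartheta<1$ we obtain
$$z_k=z_k^0-\psi_{k-1}\bar h+\tilde O(\epsilon+\vartheta^k),\qquad h_k=h_k^0+\psi_{k-1}h_k^1+\tilde O(\epsilon+\vartheta^k),$$
where, with $L'=\partial_\psi L_\psi|_{\psi=0}$,
$$h_k^1=J\bar h-\sum_{j\ge1}M_j\bar h+\sum_{j\ge1}HA_c^{j-1}AL'z^0_{k-j}.$$
Since $z^0$ is white, the sequence $\chi_k'=h_k^{1T}\Sigma^{-1}z_k^0-h_k^{0T}\Sigma^{-1}\bar h$ has mean $-a$.

Put $\Psi_k=\psi_k/\sqrt\epsilon$. Up to remainders whose absolute sum is $\tilde O(\sqrt\epsilon)$, the last two lines of (19) become
$$\begin{aligned}
\Psi_k-\Psi_{k-1}&=\sqrt\epsilon\,(w_k^\psi+p_{k-1}\chi_k)+\epsilon\,p_{k-1}\Psi_{k-1}\chi_k',\\
p_k-p_{k-1}&=\epsilon\big[q-p_{k-1}^2\big(h_k^{0T}\Sigma^{-1}h_k^0-2\gamma_0(e)\chi_k\big)+2p_{k-1}\gamma_0(Kz_k^0)\big].
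\end{aligned}\tag{20}$$

Every stationary factor in (20) is a polynomial $F(Y_k)$ of degree at most two. The series $\pi(y)=\sum_{j\ge1}\big(\mathbb E[F(Y_j)\mid Y_0=y]-\mathbb EF\big)$ converges to another such polynomial, and
$$F(Y_k)-\mathbb EF=\mu_k+\pi(Y_{k-1})-\pi(Y_k),$$
where $\mu_k$ is a stationary, ergodic, square-integrable martingale difference. For an adapted coefficient $\upsilon_k$, summation by parts gives
$$\sum_{j\le k}\upsilon_{j-1}\big(F(Y_j)-\mathbb EF\big)=\sum_{j\le k}\upsilon_{j-1}\mu_j+\text{remainder}.$$

For $\upsilon=p$ or $p^2$ the increments are $\tilde O(\epsilon)$, so the remainder is $\tilde O(1)$. For $\upsilon=p\Psi$ they are $\tilde O(\sqrt\epsilon)$, so it is $\tilde O(\epsilon^{-1/2})$. By (14) and Doob's inequality, the stopped martingale has maximum $O(\ell\epsilon^{-1/2})$ in $L^2$.

Consequently, in the sums of (20), each stationary factor with prefactor $\epsilon$ may be replaced by its mean. The factor $\chi_k$ with prefactor $\sqrt\epsilon$ may be replaced by its martingale part, denoted $\mu_k$ from now on. This yields
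$$\begin{aligned}
p_k&=P_0+\epsilon\sum_{j\le k}\big(q-(a+\nu)p_{j-1}^2\big)+o(1),\\
\Psi_k&=\Psi_0-\epsilon a\sum_{j\le k}p_{j-1}\Psi_{j-1}+\sqrt\epsilon\sum_{j\le k}(w_j^\psi+p_{j-1}\mu_j)+o(1),
\end{aligned}\tag{21}$$
where $o(1)$ tends to zero in probability, uniformly for $k\le\min(\tau,k_*)$.

Gronwall's inequality gives $p_k=P(\epsilon k)+o(1)$. Together with Doob's inequality, it also shows that $\max|\Psi_k|$ is bounded in probability. Thus the first and fourth bounds in (14) also persist, and $\Pr(\tau\le k_*)\to0$.

We may now replace $p_{j-1}$ by $P(\epsilon j)$ in the second line of (21), again by Doob's inequality. The sequence $\mu$ is independent of $w^\psi$, and it has variance $a+\sigma^2$ by (13). Normalized partial sums of stationary, ergodic, square-integrable martingale differences converge to Brownian motion with the same variance [15, Section 18].

By summation by parts, $\Psi$ is a continuous linear functional of $\Psi_0$ and these partial sums, up to $o(1)$. It therefore converges in law to the solution of
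$$d\Psi=-aP\Psi\,dt+\sqrt q\,dW_1+P\sqrt{a+\sigma^2}\,dW_2,\qquad\Psi(0)\sim N(0,P_0),$$
with independent Brownian motions $W_1,W_2$. The variance of this solution is $V$. We have proved the following.

**Theorem 1.** *Consider an admissible filter for either model of Section 2, initialized as stated after (10). As $\epsilon\to0$, $p_{\lfloor t/\epsilon\rfloor}\to P(t)$ in probability, uniformly on bounded intervals, and $\psi_{\lfloor t/\epsilon\rfloor}/\sqrt\epsilon$ converges in law to $N(0,V(t))$. The functions $P,V$ solve (1), with $a$ given by (4) and $\nu,\sigma^2$ by (13).*

**Remark 2.** The reported heading information is $1/(\epsilon p_k)$. To leading order, each fix adds $a+\nu$ to it on average. The number $\nu$ does not depend on $\epsilon$, so improving all the sensors by the same factor does not reduce it.

## 5. Bounds for All Admissible Error Definitions

### 5.1. Formulas for the Two Constants

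Put $\zeta_k=\Sigma^{-1/2}z_k^0$ and $\hat M_j=\Sigma^{-1/2}M_j\Sigma^{1/2}$, and let $\|\cdot\|$ be the Frobenius norm. In one horizontal channel, let $\rho_j=\rho_{-j}$ be the autocovariance of $\beta$ divided by $\Sigma_h$. It does not depend on the error definition.

By (11), $\mathbb E[\Sigma^{-1/2}J\beta_k\zeta_{k-j}^T]=-\rho_jJ$ for every integer $j$. Gaussian regression on the white sequence $\zeta$ therefore gives
$$\Sigma^{-1/2}h_k^0=\Sigma^{-1/2}\bar h+o_k+\sum_{j\ge1}\hat M_j\zeta_{k-j}-\sum_{j\in\mathbb Z}\rho_jJ\zeta_{k-j},\tag{22}$$
where the residual sequence $o$ is centered and independent of $\zeta$. Since $\|J\|^2=2$,
$$\sigma_L^2:=\mathbb E|o_k|^2=2\rho_0-2\sum_{j\in\mathbb Z}\rho_j^2 .$$
Taking the mean square of (22), we get
$$\nu=\nu_*+\sum_{j\ge1}\|\hat M_j-\rho_jJ\|^2,\qquad \nu_*=\sigma_L^2+2\sum_{j\le0}\rho_j^2=\rho_0+\rho_0^2+\tfrac12\sigma_L^2 .\tag{23}$$

The scalar product of (22) with $\zeta_k$ is $\chi_k$. The first three terms give mutually uncorrelated martingale differences, with respect to the filtration generated by all of $o$ and the past of $\zeta$. Their variances are $a$, $\sigma_L^2$ and $\sum\|\hat M_j\|^2$.

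For the last term put $d_{k,j}=(J\zeta_{k-j})^T\zeta_k$. Then $d_{k,0}=0$ and $d_{k,-j}=-d_{k+j,j}$. The contribution to $\chi_k$ is thus $\sum_{j\ge1}\rho_j(d_{k+j,j}-d_{k,j})$. Its sum over $k$ telescopes, and stays bounded in $L^2$ because $\rho_j$ decays exponentially. Therefore
$$\sigma^2=\sigma_L^2+\sum_{j\ge1}\|\hat M_j\|^2 .\tag{24}$$
The left filter has $L=0$, so its constants are $\nu_L=2\rho_0$ and $\sigma_L^2$.

### 5.2. Positivity and Sharpness

Let $\theta_j$ be the horizontal entry of $T_j$. Let $\hat\theta,\hat\rho$ be the Fourier series of $\theta,\rho$, and let $\langle\cdot\rangle$ be the mean over frequency. With $\alpha=R_h/\Sigma_h$, the whiteness of $z^0$ in (11) reads
$$\hat\rho+\alpha|1-\hat\theta|^2=1.\tag{25}$$
Hence $0\le\hat\rho\le1$ and $\rho_0+\alpha(1+\sum\theta_j^2)=1$. Since $HQH^T>0$, we have $\rho_0>0$, so both $\rho_0$ and $\alpha$ lie in $(0,1)$. The continuous function $\hat\rho$ therefore takes values strictly between $0$ and $1$, and
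$$\sigma_L^2=2\langle\hat\rho(1-\hat\rho)\rangle>0 .$$

To attain $\nu_*$, let $\Xi=\sum_{j\ge0}A_c^jQ(A_c^j)^T$ and choose
$$L=(I-KH)\,\Xi H^T\Sigma^{-1}J .$$
Then $M_j=HA_c^j\Xi H^T\Sigma^{-1}J=\rho_jJ$, so the sum of squares in (23) vanishes. As $K$ has rank three, this $L$ equals $(\Lambda+J)K$ for some $\Lambda$. It is realized by the admissible feedback $\Theta=I+(\Lambda\delta^x)e^T$, written in the coordinates $(\psi,x)$.

### 5.3. The Right Filter

For the right filter $\hat M_j=\theta_jJ$. A pure position error $x$ satisfies $(I-A_c)x=AKHx$. This gives $\sum\theta_j=1$, so $\theta\ne0$.

Since $\theta$ is supported on $j\ge1$, we have $\langle\hat\theta\rangle=\langle\hat\theta^2\rangle=0$. Using (25) twice,
$$\sum_{j\ge1}\theta_j\rho_j=-\alpha\big\langle|1-\hat\theta|^2\,\mathrm{Re}\,\hat\theta\big\rangle=\alpha\big\langle|\hat\theta|^2\,\mathrm{Re}(1-\hat\theta)\big\rangle\le\sqrt\alpha\sum_{j\ge1}\theta_j^2 .$$
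Let $\nu_R,\sigma_R^2$ be the constants of the right filter. Equations (23) and (24) give
$$(\nu_R+\sigma_R^2)-(\nu_L+\sigma_L^2)=4\sum_{j\ge1}(\theta_j^2-\theta_j\rho_j)\ge4(1-\sqrt\alpha)\sum_{j\ge1}\theta_j^2>0 .$$

The results of this section are collected as follows.

**Theorem 2.** *In either model of Section 2, for every GNSS period and all positive noise ratios:*

1. *The minimum of $\nu$ over admissible filters is $\nu_*$, and $\nu_*>\nu_L/2>0$.*
2. *The minimum of $\sigma^2$ over admissible filters is $\sigma_L^2>0$, and the left filter attains it.*
3. *The right filter has $\sigma_R^2>\sigma_L^2$ and $\nu_R+\sigma_R^2>\nu_L+\sigma_L^2$.*

Subtracting the two equations in (1) gives
$$\frac d{dt}(V-P)=-2aP(V-P)+(\nu+\sigma^2)P^2,$$
and the first equation gives $P(t)\to\sqrt{q/(a+\nu)}$. This has the following consequences.

**Corollary.** *In the limit of Theorem 1, every admissible filter has $V(t)>P(t)$ for all $t>0$. If $a>0$, then*
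$$\lim_{t\to\infty}\frac{V(t)}{P(t)}=1+\frac{\nu+\sigma^2}{2a},\tag{26}$$
*and this ratio is strictly larger for the right filter than for the left. If $a=0$, then $P$ stays bounded while $V(t)/t\to q(1+\sigma^2/\nu)$, which exceeds the rate $q$ of the uncorrected gyroscope.*

**Remark 3.** Equation (22) explains the factor one half. The IMU noise in the sensitivity is correlated symmetrically with past and future innovations. An error definition acts through corrections already made, so it can cancel only the past half.

**Remark 4.** The right error moves the noise from the transition matrix to the term $\tilde r_k^-\times\phi$ of the measurement matrix. If this term were evaluated at the true position, then $h_k^0=\bar h$, and the same proof would give $\nu=\sigma^2=0$. That choice needs outside knowledge and is not of the form (6).

## 6. Closed Forms at High GNSS Rate

Consider the bias-free model. Fix the gyroscope and accelerometer noise densities $q_g,q_a$, put $R_h=r_0/\Delta$, and let $\Delta\to0$ in the constants (23) and (24). A horizontal channel is a triple integrator.

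Its Riccati equation, divided by $\Delta$, is smooth at $\Delta=0$ and reduces there to the continuous algebraic Riccati equation. The derivative at the stabilizing solution is an invertible Lyapunov operator. By the implicit function theorem, $K/\Delta$ tends to the continuous gain, and $(A_c-I)/\Delta$ tends to a Hurwitz matrix. The sums in (23) and (24), divided by $\Delta$, thus converge to the corresponding integrals.

Define $\omega_0>0$ and $\kappa\in(0,1)$ by
$$\kappa^2\omega_0^6=|g|^2q_g/r_0,\qquad 4(1-\kappa)\omega_0^4=q_a/r_0 .$$
They are unique because $\kappa^4/(1-\kappa)^3$ increases from $0$ to $\infty$. Take $1/\omega_0$ as the time unit, and let $s$ now denote the Laplace variable. The Hurwitz polynomial
$$D(s)=s^3+2s^2+2s+\kappa$$
satisfies $|D(i\omega)|^2=\omega^6+4(1-\kappa)\omega^2+\kappa^2$. It is therefore the spectral factor of the channel. The gains on position, velocity and tilt-induced acceleration are $2$, $2$ and $\kappa$.

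By Table 1, $M$ has transfer function $JX(s)/D(s)$, with $X$ listed in Table 2. The spectrum of $\rho$ is $1-\omega^6/|D|^2$. Direct multiplication shows that this equals $2\,\mathrm{Re}(N/D)$, where
$$N(s)=\varrho(s^2+2s)+\frac\kappa2,\qquad\varrho=\frac{2-\kappa}{4-\kappa}.$$
Hence the restriction of $\rho$ to positive lags has transform $N/D$ and initial value $\varrho$.

For $j=0,1,2$, the integrals $\frac1{2\pi}\int\omega^{2j}|D|^{-2}d\omega$ equal $1/\kappa$, $1/2$ and $1$, each divided by $4-\kappa$. For quadratics $X=\sum x_js^j$ and $X'=\sum x_j's^j$, the $H^2$ scalar product of $X/D$ and $X'/D$ is thus
$$(X,X')=\frac1{4-\kappa}\left[\frac{x_0x_0'}\kappa+\frac{x_1x_1'-x_0x_2'-x_2x_0'}2+x_2x_2'\right].$$
In units of $2\omega_0\Delta$, equations (23) and (24) become
$$\nu=\varrho+(X,X)-2(X,N),\qquad \sigma^2=\sigma_L^2+(X,X),$$
$$\sigma_L^2=\varrho-2(N,N)=\frac{16-16\kappa+4\kappa^2-\kappa^3}{2(4-\kappa)^3}.$$
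Substitution gives Table 2.

**Table 2.** Limits as $\Delta\to0$, in units of $2\omega_0\Delta$.

| Filter | $X(s)$ | $\nu$ | $\sigma^2-\sigma_L^2$ |
|---|---|---|---|
| Left $SE_2(3)$ | $0$ | $\dfrac{2-\kappa}{4-\kappa}$ | $0$ |
| Traditional EKF | $\kappa$ | $\dfrac{4(2-\kappa)}{(4-\kappa)^2}$ | $\dfrac{\kappa}{4-\kappa}$ |
| ST-EKF | $2s+\kappa$ | $\dfrac{2}{4-\kappa}$ | $\dfrac{2+\kappa}{4-\kappa}$ |
| Right $SE_2(3)$ | $2s^2+2s+\kappa$ | $1+\dfrac{2\kappa}{(4-\kappa)^2}$ | $\dfrac{6-\kappa}{4-\kappa}$ |

For $0<\kappa<1$, the last two columns increase strictly downwards. The entry $\nu_L$ decreases with $\kappa$ and the entry $\nu_R$ increases, so their ratio runs from $2$ to $11/3$. At $\kappa=1$ the four values of $\nu$ are $3/9$, $4/9$, $6/9$ and $11/9$.

Finally, for $a>0$, equation (26) gives
$$V(\infty)=\frac{\sqrt q}{2a}\left(\sqrt{a+\nu}+\frac{a+\sigma^2}{\sqrt{a+\nu}}\right).$$
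This increases with $\sigma^2$, and it increases with $\nu$ when $\nu>\sigma^2$. Since $\nu_L>\sigma_L^2$, raising first $\nu$ and then $\sigma^2$ from the left values increases $V(\infty)$. We have proved the following.

**Theorem 3.** *In the bias-free model with fixed positive $q_g,q_a,r_0$, the normalized constants have the limits in Table 2. For all sufficiently small $\Delta$, both $\nu$ and $\sigma^2$ increase strictly in the order left filter, traditional EKF, ST-EKF, right filter, and*
$$2<\nu_R/\nu_L<11/3 .$$
*If also $a>0$, the left filter has the smallest actual steady variance $V(\infty)$ of the four.*

**Remark 5.** Take an angle random walk of $0.3^\circ/\sqrt{\mathrm h}$, a velocity random walk of $0.06\ \mathrm{m/s}/\sqrt{\mathrm h}$, and independent $2$ cm fixes at $10$ Hz, at latitude $45^\circ$. Then $\omega_0\approx0.53\ \mathrm s^{-1}$ and $\kappa\approx0.92$. In $\mathrm{rad}^{-2}\mathrm s^{-1}$, the true information rate is $0.35$. The false rate is $0.37$ for the left filter and $1.26$ for the right filter. The ratio (26) is about $1.6$ and $5.4$, respectively. These numbers are evaluations of the limit formulas, not simulation results.

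## 7. Conclusions

For a parked vehicle in the small-noise limit considered here, no admissible error definition or covariance reset removes the false heading information. The best one leaves more than half of the amount in the left-invariant filter, and none injects less heading noise than that filter. Without biases and at high GNSS rate, removing the specific force from the transition matrix increases both effects, and transforming the position error increases them again.

The analysis does not cover lever arms, anisotropic IMU noise, random-constant biases, gravity gradients or large heading errors. It also excludes iterated and sigma-point updates, and filters that evaluate their Jacobians away from the current estimate. Whether such a filter can be consistent both at rest and in motion, without detecting which case holds, is left for future work.
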